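# Tensor Gaussian Process Solvers: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Gaussian process solvers approximate the solution of a nonlinear partial differential equation (PDE) by a sum of products of one-dimensional kernel interpolants. The convergence theorem of Yuan et al. (2025) bounds the error of the training optimum when the rank is large and the collocation points fill the domain. However, its proof requires Mercer expansions, optimal recovery, a Gram-matrix estimate and two sampling inequalities. We give a proof of less than a page that uses none of these tools and does not need universal kernels. The key observation is that a section of a product kernel already has rank one, so a finite kernel expansion supplies a feasible point. As in the original proof, the points are evenly distributed and the bound contains the stability constant of the PDE. Counterexamples show that neither qualification can be dropped.

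## 1 Introduction

Gaussian process (GP) and kernel solvers look for a function of small norm that fits a PDE at finitely many collocation points (Chen et al., 2021). To reduce their cost, Yuan et al. (2025) introduced TGPS, which learns one-dimensional factor functions and combines them by a tensor decomposition. Their main theoretical result, Lemma 4.4, concerns the CANDECOMP/PARAFAC (CP) format. For any $\varepsilon>0$, a large enough rank and a suitable tolerance, it asserts that the training problem has a minimizer whose error is $\lesssim\varepsilon$ as the fill distance tends to zero.

The difficulty is that the exact solution need not have finite rank, so it cannot be used as a competitor in the minimization. The original proof builds a competitor in several stages and occupies two appendices. We construct one directly. Our contributions are the following.

**Proof:** We derive the convergence theorem from the reproducing property, the Sobolev embedding theorem and the triangle inequality. Appendix A contains the entire argument.

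**Theorem:** We remove the requirements that the kernels be universal and that the Voronoi cells have regular shapes. The bound holds for every minimizer, uniformly over all sufficiently large ranks.

**Sharpness:** The original proof uses two things that its statement does not display: a bound on the number of points, and a stability constant that may depend on $\varepsilon$. We state both. Without them the statement is false, as Section 4 explains. We also identify cases in which the constant is independent of $\varepsilon$. These additions play no part in the convergence proof.

## 2 Background

We study the boundary value problem

$$
\mathcal P(u)=a\ \text{ in }\Omega,\qquad \mathcal B(u)=b\ \text{ on }\partial\Omega, \tag{1}
$$

where $\Omega\subset\Omega_0^d$, $\Omega_0\subset\mathbb R$, and the differential operators may be nonlinear. Throughout, $X$ ranges over the two sets $\Omega$ and $\partial\Omega$. The first carries Euclidean distance and volume, and the second carries geodesic distance and surface measure. Define the residuals and their total size by

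$$
\xi_\Omega(u)=\mathcal P(u)-a,\qquad \xi_{\partial\Omega}(u)=\mathcal B(u)-b,\qquad \mathcal R(u)=\sum_X\|\xi_X(u)\|_{L^2(X)}.
$$

**Collocation Points.** A collocation set $\mathcal M$ consists of finite sets $\mathcal M_X\subset X$ with $M_X$ points. Its fill distance and the sampled residual are given by

$$
h=\max_X\,\sup_{x\in X}\operatorname{dist}(x,\mathcal M_X),\qquad
E(u)^2=\sum_X\frac1{M_X}\sum_{x\in\mathcal M_X}\xi_X(u)(x)^2.
$$

**Product Kernels.** For $1\le i\le d$, let $\kappa_i$ be a continuous positive definite kernel on $\Omega_0$, with reproducing kernel Hilbert space (RKHS) $\mathcal G^i$. Let $\mathcal U$ be the completed tensor product $\mathcal G^1\otimes\cdots\otimes\mathcal G^d$. Only values on $\Omega$ matter, so we restrict its elements to $\Omega$ and use the norm of the smallest extension. Then $\mathcal U$ is the RKHS on $\Omega$ of $\kappa(x,z)=\prod_i\kappa_i(x_i,z_i)$ (Aronszajn, 1950), and

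$$
\|f^1\otimes\cdots\otimes f^d\|_{\mathcal U}\le\prod_i\|f^i\|_{\mathcal G^i}. \tag{2}
$$

**The TGPS Problem.** Let $V^i$ be the span of the functions $\kappa_i(\cdot,\gamma)$, where $\gamma$ runs over the inducing points in dimension $i$. These are the kernel interpolants. As in the proof of Yuan et al., the inducing points are the $i$-th coordinates of the collocation points. For a tuple of factors $f=(f^i_r)_{i\le d,\,r\le R}$, define its CP function and its cost by

$$
u_f(x)=\sum_{r=1}^R\prod_{i=1}^d f^i_r(x_i),\qquad J(f)=\sum_{r=1}^R\sum_{i=1}^d\|f^i_r\|_{\mathcal G^i}^2.
$$

Training at rank $R$ and tolerance $\delta$ means solving

$$
\text{minimize } J(f)\quad\text{subject to}\quad f^i_r\in V^i,\quad E(u_f)\le\delta. \tag{3}
$$

When $f$ solves (3), we also call $u^\dagger=u_f$ a minimizer.

## 3 Our Method

We keep the usual outline: find a feasible point, bound the minimizer, estimate its residual, and apply stability. Each of the first three tasks has a direct solution.

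**Rank-One Kernel Sections.** Yuan et al. truncate a tensor eigenfunction expansion, regroup it into CP form, interpolate every factor, and control the interpolation error by a sampling inequality. We instead use sums

$$
\sum_{r}c_r\,\kappa(x,z_r)=\sum_r c_r\prod_{i=1}^d\kappa_i(x_i,z_{r,i}).
$$

These sums are dense in $\mathcal U$ and are already in CP form. Once the centers $z_r$ are moved to nearby collocation points, the factors lie in $V^i$. Nothing has to be interpolated.

**Norm Bound.** The triangle inequality bounds $\|u_f\|_{\mathcal U}$ in terms of $J(f)$. This replaces the estimate on Hadamard products of Gram matrices in their Appendix D.

**Nearest-Point Comparison.** A function of bounded cost has a residual of bounded Hölder norm. That residual is therefore uniformly close to its value at the nearest collocation point. This replaces the Sobolev estimates on individual cells, and treats the interior and the boundary together.

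## 4 Theoretical Analysis

We use Assumption 4.3 of Yuan et al. (2025). Here $B_\varrho(H)$ is the open ball of radius $\varrho$ about zero in $H$.

**Assumption 4.1.**

- **(C1)** The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is compact and has a smooth connected boundary.
- **(C2)** There are integers $k>d/2$ and $t>(d-1)/2$, reals $s,l$, and for every $\varrho>0$ a constant $C(\varrho)$, with the following properties. Let $u_1,u_2\in H^s(\Omega)$, so that their residuals are defined. If both lie in $B_\varrho(H^l(\Omega))$, then
$$
\|u_1-u_2\|_{H^l(\Omega)}\le C(\varrho)\big(\|\mathcal P(u_1)-\mathcal P(u_2)\|_{L^2(\Omega)}+\|\mathcal B(u_1)-\mathcal B(u_2)\|_{L^2(\partial\Omega)}\big). \tag{4}
$$
If both lie in $B_\varrho(H^s(\Omega))$, then
$$
\|\mathcal P(u_1)-\mathcal P(u_2)\|_{H^k(\Omega)}+\|\mathcal B(u_1)-\mathcal B(u_2)\|_{H^t(\partial\Omega)}\le C(\varrho)\|u_1-u_2\|_{H^s(\Omega)}. \tag{5}
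$$
- **(C3)** $\mathcal U\hookrightarrow H^{s+\tau}(\Omega)$ for some $\tau>0$.

These conditions force $l\le s$. Otherwise, taking $u_2=0$ in (4)–(5) and rescaling would bound the $H^l$ norm of every smooth function by a fixed multiple of its $H^s$ norm. Hence $\mathcal U\hookrightarrow H^l(\Omega)$.

Fix $A>0$. We call $\mathcal M$ *balanced* if, for both choices of $X$,

$$
\text{every Voronoi cell of }\mathcal M_X\text{ in }X\text{ has measure at most }A/M_X. \tag{6}
$$

This holds for a suitable $A$ whenever the cells have comparable sizes.

**Theorem 4.2 (Convergence).** *Let Assumption 4.1 hold, and let $u^*\in\mathcal U$ solve (1). For every $\varepsilon>0$ there are $R_0$, $h_0>0$ and $\varrho>0$ with the following property. If $R\ge R_0$, $\delta=\varepsilon/(4\sqrt A)$, and $\mathcal M$ is balanced with $h\le h_0$, then (3) has a minimizer. Every minimizer $u^\dagger$ satisfies $u^\dagger,u^*\in B_\varrho(H^l(\Omega))$ and*

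$$
\mathcal R(u^\dagger)\le\varepsilon,\qquad \|u^\dagger-u^*\|_{H^l(\Omega)}\le C(\varrho)\,\varepsilon. \tag{7}
$$

This is Lemma 4.4 of Yuan et al., with two features of its proof made explicit.

**The Distribution of Points.** Their statement asks for Voronoi cells of uniformly bounded aspect ratio. Step 3 of their proof also assumes $h\lesssim M^{-1/d}$, where $M$ is the total number of points. This implies (6) in $\Omega$. They treat the boundary by analogy, and the correct analogue, with exponent $-1/(d-1)$ and the boundary point count, implies (6) on $\partial\Omega$.

Regular cell shapes alone do not suffice. Take $\mathcal P(u)=u$, $\mathcal B(u)=u$ and $l=0$, with a nonzero $u^*$ that vanishes on $\partial\Omega$ and on some ball. Graded point sets with well-shaped cells can place all but a vanishing fraction of the interior points in that ball. For any fixed $\delta>0$, the minimizer is then eventually zero. The same failure occurs on the boundary for Laplace's equation with nonzero Dirichlet data that vanish on an arc.

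**The Stability Constant.** Their proof applies (C2) to $u^\dagger$, whose norm it bounds by a quantity depending on $\varepsilon$. Their symbol $\lesssim$ therefore contains the factor $C(\varrho)$ shown in (7). This factor never depends on $\mathcal M$ or on $R\ge R_0$. The next result removes its dependence on $\varepsilon$ in several cases.

**Corollary 4.3.** *For sufficiently small $\varepsilon$, the constant in (7) can be taken independent of $\varepsilon$ in each of the following cases.*

1. *Some set $\{u\in\mathcal U:\mathcal R(u)\le\varepsilon_0\}$, with $\varepsilon_0>0$, is bounded in $H^l(\Omega)$. This holds if the constant in (4) is independent of the radius, and hence for every linear problem.*
2. *The solution $u^*$ is a limit in $\mathcal U$ of CP functions of bounded cost.*
3. *No further assumption is made, and $u^\dagger$ is a suitably chosen local minimizer of (3).*

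For global minimizers in general, the dependence cannot be removed.

**Proposition 4.4.** *There is a PDE on the unit disk satisfying the hypotheses of Theorem 4.2, with universal kernels, for which the following holds. There are $\eta>0$ and balanced collocation sets with bounded cell aspect ratios and $h\to0$ such that, for all $R\ge1$ and $\delta\ge0$, every global minimizer of (3) satisfies $\|u^\dagger-u^*\|_{H^l(\Omega)}\ge\eta$.*

The three results are proved in Appendices A, B and C, respectively.

## 5 Related Work

Chen et al. (2021) proved convergence of minimum-norm collocation for nonlinear PDEs by compactness. Batlle et al. (2025) obtained rates from stability and sampling inequalities. Bacchetta et al. (2026) used equicontinuity of the residuals to prove convergence in the RKHS norm. In these works the exact solution is feasible, which immediately bounds the minimizer. Xu et al. (2025) treated a smaller trial space with a mean-square constraint, and Yuan et al. (2025) extended their analysis to the CP format. Our assumptions and outline come from this line of work. The proof of Yuan et al. is the only earlier proof of the CP theorem that we know.

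The comparison of sampled and continuous residuals through Hölder continuity and Voronoi cells is borrowed from the analysis of physics-informed neural networks by Shin et al. (2020). Mukherjee et al. (2026) give related compactness arguments under a point-counting condition similar to (6). The density of kernel sections is classical (Aronszajn, 1950). Our simplification uses it to meet the rank constraint and the inducing-point constraint at once. Proposition 4.4 uses the familiar relation between squared factor norms and the nuclear norm (Srebro et al., 2004).

## 6 Conclusion

We have given a short proof of the convergence theorem for TGPS in the CP format. One finite kernel expansion provides a feasible point of bounded cost for every sufficiently fine collocation set. The cost bound makes the residuals of all minimizers equicontinuous, so their sampled values control their integrals. Stability then bounds the error.

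# Appendix

## A Proof of Theorem 4.2

The integers $k$ and $t$ exceed $d/2$ and $(d-1)/2$ by at least $1/2$. The Sobolev embedding theorem (Adams and Fournier, 2003, Theorem 4.12) therefore embeds $H^k(\Omega)$ and $H^t(\partial\Omega)$ continuously in the Hölder spaces $C^{1/4}(\Omega)$ and $C^{1/4}(\partial\Omega)$. Together with (5) and (C3), this gives

$$
\xi_X:\mathcal U\to C^{1/4}(X)\ \text{ is Lipschitz on bounded sets, and }\ \xi_X(u^*)=0. \tag{8}
$$

**Step 1: A feasible point.** By (8), the set

$$
O=\{u\in\mathcal U:\ \|\xi_X(u)\|_\infty<\delta/2\ \text{ for both }X\}
$$

is open and contains $u^*$. Every $u\in O$ satisfies $E(u)\le\delta$, whatever the collocation set.

The sections $\kappa(\cdot,z)$, $z\in\Omega$, span a dense subspace of $\mathcal U$, because a function orthogonal to all of them vanishes on $\Omega$. Hence $O$ contains a finite sum $\sum_{r=1}^{R_0}c_r\kappa(\cdot,z_r)$. The map $z\mapsto\kappa(\cdot,z)$ is continuous, since

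$$
\|\kappa(\cdot,z)-\kappa(\cdot,z')\|_{\mathcal U}^2=\kappa(z,z)-2\kappa(z,z')+\kappa(z',z').
$$

So there is $h_0>0$ such that the sum stays in $O$ when each center moves within $\Omega$ by at most $h_0$.

For $h\le h_0$, move each $z_r$ to a nearest collocation point $y_r$. The resulting sum is a CP function with factors

$$
c_r\kappa_1(\cdot,y_{r,1})\in V^1,\qquad \kappa_i(\cdot,y_{r,i})\in V^i\quad(2\le i\le d).
$$

After padding with zero factors, it is feasible for every $R\ge R_0$. Its cost is at most

$$
K:=\max_{i,\ z\in\Omega}\kappa_i(z_i,z_i)\cdot\sum_{r=1}^{R_0}(c_r^2+d),
$$

which depends on neither $\mathcal M$ nor $R$.

**Step 2: A bounded minimizer.** The cost $J$ is a squared norm on the finite-dimensional space of tuples with $f^i_r\in V^i$. The feasible set is nonempty by Step 1, and closed by (2) and (8). Thus a minimizer exists, and every minimizer has cost at most $K$. For any $f$ with $J(f)\le K$, inequality (2) and $d\ge2$ give

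$$
\|u_f\|_{\mathcal U}\le\sum_r\prod_i\|f^i_r\|_{\mathcal G^i}\le\sum_r\Big(\sum_i\|f^i_r\|_{\mathcal G^i}^2\Big)^{d/2}\le K^{d/2}. \tag{9}
$$

Since $\mathcal U\hookrightarrow H^l(\Omega)$, one ball $B_\varrho(H^l(\Omega))$ contains $u^*$ and all such $u_f$.

**Step 3: The error.** Let $f$ be feasible with $J(f)\le K$, and write $\xi=\xi_X(u_f)$. Let $\pi:X\to\mathcal M_X$ send each point to a nearest collocation point, breaking ties in a fixed order. By (6) and the definition of $h$,

$$
\|\xi\circ\pi\|_{L^2(X)}^2\le\frac A{M_X}\sum_{x\in\mathcal M_X}\xi(x)^2\le A\delta^2,\qquad
\|\xi-\xi\circ\pi\|_\infty\le\|\xi\|_{C^{1/4}(X)}\,h^{1/4}.
$$

By (8) and (9), the Hölder norm is bounded in terms of $K$. Applying the triangle inequality and summing over $X$ gives

$$
\mathcal R(u_f)\le2\sqrt A\,\delta+\Lambda(K)\,h^{1/4}, \tag{10}
$$

where $\Lambda(K)$ depends only on $K$, the kernels and the PDE.

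The first term equals $\varepsilon/2$. Decrease $h_0$ so that the second is at most $\varepsilon/2$. Then $\mathcal R(u^\dagger)\le\varepsilon$, and (4) yields $\|u^\dagger-u^*\|_{H^l(\Omega)}\le C(\varrho)\varepsilon$. $\qquad\blacksquare$

## B Proof of Corollary 4.3

**Case 1.** For $\varepsilon\le\varepsilon_0$, the bound $\mathcal R(u^\dagger)\le\varepsilon$ places $u^\dagger$ and $u^*$ in a fixed ball of $H^l(\Omega)$. Apply (4) on that ball. For a linear problem, scaling shows that the constant in (4) is independent of the radius.

**Case 2.** Let $K_0$ bound the costs, and choose one of the approximants in $O$. Project its factors orthogonally onto the closed spans of $\{\kappa_i(\cdot,z_i):z\in\Omega\}$. This does not change the function on $\Omega$ or increase its cost. Approximate each factor by a finite combination of these sections, and move the centers as in Step 1. We may then take $K=K_0+1$, so $\varrho$ is independent of $\varepsilon$.

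**Case 3.** Add the closed constraint $\|u_f-u^*\|_{H^l}\le1$ to (3). Intersect $O$ with the open set $\{u:\|u-u^*\|_{H^l}<1\}$. Appendix A then produces a minimizer with error at most $C(\|u^*\|_{H^l}+2)\,\varepsilon$. For small $\varepsilon$ this is less than one. The added constraint is then inactive, so this point is a local minimizer of (3). $\qquad\blacksquare$

## C Proof of Proposition 4.4

We construct a problem in which accurate approximations are expensive, while large constants have very small residuals and cost less.

**Step 1: An expensive solution.** Let $\Omega$ be the closed unit disk. Take $\mathcal G^1=\mathcal G^2=\mathcal G=H^9(-1,1)$, with

$$
\|f\|_{\mathcal G}^2=\sum_{j=0}^8f^{(j)}(0)^2+\int_{-1}^1\big(f^{(9)}\big)^2.
$$

Its kernel is continuous and universal, $\kappa_i(\cdot,0)=1$, and $\mathcal U\hookrightarrow H^9(\Omega)$. Choose a $\mathcal G$-orthonormal sequence $\phi_n\in C_c^\infty(0,1/2)$, and set

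$$
u^*=c\sum_{n\ge1}\frac1n\,\phi_n\otimes\phi_n\in\mathcal U,
$$

where $c>0$ is small enough that $|u^*|\le1$. Note that $u^*=0$ on $\partial\Omega$.

The functionals $\lambda_n(u)=\int_\Omega u\,(\phi_n^{(18)}\otimes\phi_n^{(18)})$ are bounded on $L^2(\Omega)$. Integration by parts gives $\lambda_n(f^1\otimes f^2)=\langle f^1,\phi_n\rangle_{\mathcal G}\langle f^2,\phi_n\rangle_{\mathcal G}$. By the Cauchy–Schwarz and Bessel inequalities,

$$
\sum_n|\lambda_n(u_f)|\le J(f)/2,\qquad\text{whereas}\qquad\sum_n\lambda_n(u^*)=\sum_n c/n=\infty.
$$

For each $K$, a finite sum of the $\lambda_n$ therefore exceeds $K/2+1$ at $u^*$ and is at most $K/2$ whenever $J(f)\le K$. Hence

$$
D(K):=\inf\{\|u_f-u^*\|_{H^2}:\ J(f)\le K\}>0,
$$

where the infimum covers all ranks and all factors in $\mathcal G$.

**Step 2: The equation.** Let $\mathcal N=\{u:\|u-u^*\|_{H^2}\le1\}$. Choose an integer $n_0\ge4$ with $\|u\|_\infty\le n_0$ on $\mathcal N$, and put $e=(1,0)$. Widths $w_n\in(0,1)$, for $n>n_0$, will be chosen in Step 4.

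Let $\chi_n:\partial\Omega\to[0,1]$ be smooth, equal to one at $e$, and zero at distance at least $w_n$ from $e$. Choose $\theta\in C_c^\infty(-1/2,1/2)$ with $\theta(0)=1$, and define

$$
g(x,y)=y\Big(1-\sum_{n>n_0}\theta(y-n)\big(1-\chi_n(x)\big)\Big).
$$

Then $g$ is smooth and $g(e,y)=y$ for all $y$. Also $g(x,y)=y$ for $|y|\le n_0$, and $g(x,n)=n\chi_n(x)$ for integers $n>n_0$.

Choose $\beta\in C_c^\infty(-4,4)$ with $\beta=1$ on $[-1,1]$ and $|\beta'|\le1/2$. With the Zernike operator $Z=\nabla\cdot(I-xx^\top)\nabla$, set

$$
\Psi(u)=u-\beta(u)u^*,\qquad\mathcal P(u)=Z^3\Psi(u),\qquad\mathcal B(u)=g(x,u),\qquad a=b=0.
$$

Since $\Psi(u^*)=0$ and $u^*$ vanishes on $\partial\Omega$, it solves this problem.

**Step 3: The assumptions.** Take $l=k=2$, $t=\tau=1$ and $s=8$. Composition with a smooth function is Lipschitz on bounded subsets of the algebras $H^8(\Omega)$, $H^2(\Omega)$ and $C^1(\partial\Omega)$. Since $Z^3$ has order six, (5) follows.

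For (4), we use two classical facts about the disk.

- The operator $Z$ is symmetric in $L^2$ and acts on orthogonal polynomials of degree $n$ as multiplication by $-n(n+2)$ (Dunkl and Xu, 2014, Section 5.2).
- Polynomials of degree at most $n$ satisfy $\|\nabla p\|_{L^2}\lesssim n^2\|p\|_{L^2}$ (Ditzian, 1992).

Expand $z\in H^8(\Omega)$ into its orthogonal polynomial components $z_n$, so that $z_0$ is its mean. These facts and the Cauchy–Schwarz inequality give

$$
\|z-z_0\|_{H^2}\lesssim\sum_{n\ge1}n^4\|z_n\|_{L^2}\lesssim\|Z^3z\|_{L^2}. \tag{11}
$$

Now let $u_1,u_2\in H^8\cap B_\varrho(H^2)$ and $z=\Psi(u_1)-\Psi(u_2)$. Constants in the rest of this step may depend on $\varrho$ and $g$. We have $z=m\,(u_1-u_2)$, where

$$
m=1-u^*\int_0^1\beta'\big(u_2+\sigma(u_1-u_2)\big)\,d\sigma\ \ge\ \tfrac12.
$$

Both $m$ and $1/m$ are bounded in the algebra $H^2$, so $\|u_1-u_2\|_{H^2}\lesssim\|z\|_{H^2}$.

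The values of $u_1$ and $u_2$ lie in an interval depending only on $\varrho$. Since $\partial_yg(e,y)=1$, there is an arc $\Gamma$ about $e$ on which $\partial_yg\ge1/2$ throughout that interval. On $\Gamma$ we have $|z|=|u_1-u_2|\le2|\mathcal B(u_1)-\mathcal B(u_2)|$. Therefore

$$
|z_0|\lesssim\|\mathcal B(u_1)-\mathcal B(u_2)\|_{L^2(\partial\Omega)}+\|z-z_0\|_\infty.
$$

Together with (11) and $H^2\hookrightarrow L^\infty$, this proves (4), and hence uniqueness of the solution. The same argument applies to the reference problem with $g(x,y)=y$.

**Step 4: The minimizers.** For $N\ge2$, take the points of $N^{-1}\mathbb Z^2$ with $|x|\le1-1/N$ as interior points. Take $N$ equally spaced boundary points, with $e$ midway between two of them. These points are $1/N$-separated and $h=\pi/N$. The sets are thus balanced and have bounded cell aspect ratios, uniformly in $N$.

On $\mathcal N$, our problem coincides with the reference problem. Applying (10) and (4) to the latter gives constants $L(K)$, independent of the widths, such that

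$$
D(K)\le\|u_f-u^*\|_{H^2}\le L(K)\big(\delta+h^{1/4}\big) \tag{12}
$$

whenever $f$ is feasible, $u_f\in\mathcal N$ and $J(f)\le K$. Choose the widths so small that

$$
L(2n+2)\big(n\sqrt{w_n}+w_n^{1/4}\big)<D(2n+2). \tag{13}
$$

For an integer $n>n_0$, the constant function $n$ has factors $\sqrt n\,\kappa_i(\cdot,0)\in V^i$ and cost $2n$. Its interior residual is zero, and its boundary residual is $n\chi_n$. The boundary points lie at odd multiples of $h$ from $e$. So $\chi_n$ is nonzero at a fraction at most $w_n$ of them, and at none if $h\ge w_n$. If the constant $n$ is infeasible, it follows that

$$
\delta<n\sqrt{w_n}\qquad\text{and}\qquad h<w_n. \tag{14}
$$

Suppose that a global minimizer lies in $\mathcal N$ and has cost $J>2n_0+2$. Choose $n>n_0$ with $2n<J\le2n+2$. The constant $n$ is cheaper, so it is infeasible and (14) holds. Then (12), with $K=2n+2$, contradicts (13).

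Every global minimizer therefore lies outside $\mathcal N$ or has cost at most $2n_0+2$. In either case its error is at least $\eta=\min\{1,D(2n_0+2)\}$. $\qquad\blacksquare$

## D Limitation

Like the original statement, Theorem 4.2 does not quantify the required rank or fill distance. The original proof displays an additional term of order $h^{\min(k,t,\tau)}$ before passing to the limit. Our bound has no such term for $h\le h_0$, and we make no claim about that rate for larger $h$. Its derivation gains a factor $h^k$ from a single zero in each cell, an estimate that fails for affine functions when $k\ge2$. We have not addressed the expressivity lemmas of Yuan et al., their penalized objective, or the convergence of the alternating least squares iteration.
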